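# A Converse to the Algorithmic Chernoff-Hoeffding Inequalities for Integer Programs of Logarithmic Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithmic Chernoff-Hoeffding inequalities round a fractional solution of an integer program deterministically, provided that the large deviation bounds of its $m$ constraints add up to less than one. We prove a converse. Fix finite alphabets and finitely many types of linear constraints on $\Theta(\log m)$ variables, and tolerate errors of an arbitrarily small constant fraction of this width. For every such family, either some rule for rounding the LP values independently passes the union bound and gives a deterministic polynomial-time algorithm, or the problem is NP-hard, even when an exact integer solution is promised. Unless P = NP, these rules also determine the best objective value attainable in polynomial time.

As an application, consider resource constrained scheduling of unit jobs with a large number $s$ of resources, requirements in $[0,1]$ and capacities at least $\beta\ln s$, for fixed $\beta>0$. Unless P = NP, the asymptotic approximation threshold is the root $\rho>1$ of $\beta(\ln\rho-1+1/\rho)=1$. Instances of optimal length 2 can be scheduled within length 3 in polynomial time if $\beta>1/\ln(9/8)$, and this is NP-hard if $\beta<1/\ln(9/8)$.

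*Mathematics Subject Classification:* 60F10, 68Q17, 68W25, 90B35, 90C10

*Keywords:* randomized rounding, derandomization, large deviations, hardness of approximation, resource constrained scheduling

## 1 Introduction

Randomized rounding [16] turns an integer program into a probability space. A solution of the LP relaxation defines mutually independent random variables, and $E_i$ is the event that the $i$-th of the $m$ constraints is met with the desired accuracy. A Chernoff-Hoeffding inequality gives $\mathbb P(E_i^c)\le e^{-I_i}$. If

$$\sum_{i=1}^m e^{-I_i}<1, \tag{1}$$

then all events can hold simultaneously. Given a little slack in (1), the method of conditional probabilities finds such a point [15, 21]. Srivastav and Stangier [23] showed that it runs in polynomial time for arbitrary rational weights.

The exponent $I_i$ is typically proportional to the *width* of the constraint, the number of its variables. So (1) starts to hold at width of order $\ln m$, and the applications in [23] assume capacities of at least this order. That paper asks what can be done for capacities $O(\log m)$. Scaled rounding still gives guarantees there [15, 22]. The question behind it is whether (1) marks the limit of efficient computation or only the limit of one method. Earlier lower bounds are of two kinds.

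- Some concern single problems. Examples are packing with constant capacities [6], vector scheduling [20], discrepancy up to a constant factor [5], and promise versions of coloring and satisfiability [10, 2]. For coverage objectives, exact thresholds given by the Poisson distribution are known [9, 4].

- Others tie a relaxation to hardness for a whole class of problems. Raghavendra [17] and Kumar, Manokaran, Tulsiani and Vishnoi [13] proved such theorems by reductions from unique games. They treat constant width, and the number of constraints plays no role in them.

Our main result, Theorem 2.6, answers the question for a whole class of integer programs. It has the following form.

*Fix finite alphabets, finitely many types of linear constraints of width $\Theta(\ln m)$, and a target accuracy for each type. Tolerate additional errors of an arbitrarily small constant fraction of the width. Then either some rule for rounding LP values independently satisfies (1) on the exponential scale and yields a deterministic polynomial-time algorithm, or reaching the target is NP-hard, even on instances with an exact integer solution.*

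Within this class, therefore, no polynomial-time method improves on linear programming followed by independent rounding, unless P = NP. This includes the constant in front of $\ln m$ and the value of a linear objective function. The best rounding rule need not be affine. For feasibility problems of large constant width the same criterion holds with the number of occurrences of a variable in place of $m$ (Theorem 2.7).

The hardness proof starts from label cover. We construct hyperedges on which an intended solution is always almost balanced. If the label cover instance is unsatisfiable, every assignment has large deviations on these edges essentially as often as an independent random assignment has. The edges follow the graph test of Samorodnitsky and Trevisan [19], and their Fourier analysis follows Håstad [11] and Håstad and Wigderson [12]. We use noise of small magnitude, which preserves perfect completeness, and a matrix of shifts which balances the intended solution but cannot be detected without solving the label cover instance. The closest earlier constructions are those of Guruswami and Lee [10], where every large set contains an edge, and of Austrin and Håstad [3], which starts from unique games and has imperfect completeness. A compactness argument and pairwise independent sampling [7] then assemble our edges into constraints.

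We give three applications, each with fixed parameters.

- For systems of $m$ sets of size $k$, where $k/\ln m$ is a large constant, it is NP-hard to distinguish discrepancy 0 from discrepancy above $(1-\epsilon)\sqrt{2k\ln m}$. So the constant of the hyperbolic cosine algorithm [21] is optimal.

- For cardinality clauses of logarithmic width we find the optimal rounding rule explicitly. It is an exponential curve.

- For resource constrained scheduling of unit jobs with many resources and capacities $\beta\ln s$ we determine the approximation threshold. The factor 2 was obtained in [23] for capacities at least $6\lceil\log(4C(s+1))\rceil$, where $C$ is the fractional schedule length. We show that it is attainable for $\beta>1/(\ln2-\frac12)=5.177\ldots$ and NP-hard for every smaller $\beta$.

Running times refer to the Turing machine model. All algorithms and reductions are deterministic. The degrees of the polynomials may depend on the fixed parameters.

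## 2 A Converse to the Algorithmic Chernoff-Hoeffding Inequalities

### 2.1 Basic Inequalities and Cited Results

For a finite set $D$ let $\Delta(D)$ be the set of probability distributions on $D$. Distances between distributions, and between tuples of them, are taken in the maximum norm. Let

$$K(r\|g)=\sum_{a:\,r(a)>0} r(a)\ln\frac{r(a)}{g(a)}\in[0,\infty]$$

be the relative entropy. For fixed $r$ it is a continuous map of $g$ into $[0,\infty]$. A distribution on $\{0,1\}$ is identified with the probability of 1.

We need three standard facts [8]. First,

$$\mathbb P(n\text{ independent samples from }g\text{ have empirical distribution }r)\le e^{-nK(r\|g)}. \tag{2}$$

Second, for every real function $\theta$ on $D$,

$$\ln\sum_a g(a)e^{\theta(a)}=\max_r\big(\theta\cdot r-K(r\|g)\big). \tag{3}$$

Third, for every $B\subseteq D$,

$$K(r\|g)\ge r(B)\ln\frac1{g(B)}-\ln2. \tag{4}$$

A *label cover instance* is a bipartite graph on $U\cup V$, regular on either side, with label sets $L_U,L_V$ and a map $\pi_{uv}:L_V\to L_U$ for each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell_v)=\ell_u$.

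**Theorem 2.1** *(PCP theorem and parallel repetition [1, 18]) For every $\delta>0$ there is a polynomial-time reduction from 3SAT to label cover instances whose degrees and label sets are bounded in terms of $\delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$ of them.*

**Theorem 2.2** *(Moser, Tardos [14]) Fix an integer $d_0$. Consider finitely many events determined by independent variables with finite ranges. Suppose that each event shares variables with at most $d_0$ others and has probability at most $1/(2e(d_0+1))$. Suppose also that its conditional probabilities under partial assignments are computable in polynomial time. Then an assignment avoiding all events can be found in deterministic polynomial time.*

### 2.2 Templates and Rounding Schemes

**Definition 2.3** *(Template)* A template consists of finitely many *sorts* and finitely many *types*.

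- A sort $\sigma$ has a finite input alphabet $D_\sigma$ and a finite output alphabet $D'_\sigma$. The alphabets are nonempty and are regarded as pairwise disjoint. Each letter $a$ has a rational value $c(a)\in[0,1]$. We extend $c$ linearly to distributions.

- A type $t$ has finitely many *places*. Place $j$ has a sort $\sigma(j)$ and a rational length $\kappa_j>0$. The type also has a *promise* $P_t\subseteq\prod_j\Delta(D_{\sigma(j)})$, which is a nonempty rational polytope, and a *target* $Q_t\subseteq\prod_j\Delta(D'_{\sigma(j)})$, which is any nonempty closed set.

**Definition 2.4** *(Instance)* An instance of *scale* $N\in\mathbb N$ consists of variables and $m$ constraints. Variable $i$ has a sort and a rational weight $w_i\ge0$, with $\sum_iw_i=1$. A constraint of type $t$ fills each place $j$ with $\lceil\kappa_jN\rceil$ variables of sort $\sigma(j)$ and uses no variable twice.

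The *profile* of a constraint under an assignment is the tuple of the empirical distributions of the letters in its places. A *solution* assigns input letters so that each profile lies in its $P_t$. An *$\epsilon$-rounding* assigns output letters so that each profile is within distance $\epsilon$ of its $Q_t$. The *value* of an assignment $(a_i)$ is $\sum_iw_ic(a_i)$.

A row of an integer program with finitely many different coefficients is expressed by one place per coefficient. The target describes the error we accept. Sorts express lists of allowed values, such as start times, and a larger output alphabet expresses additional colors or time slots. The condition $m\le e^N$ says that the places have width at least $\kappa_j\ln m$.

The *LP relaxation* assigns a distribution $x_i$ on its input alphabet to each variable. For each constraint, the tuple of the averages of the $x_i$ over the places must lie in $P_t$. The objective is $\sum_iw_ic(x_i)$.

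**Definition 2.5** *(Rounding Scheme)* A *point* of sort $\sigma$ is a rational element of $\Delta(D_\sigma)$. A *rounding scheme* $\psi$ maps every point $x$ of sort $\sigma$ to some $\psi(x)\in\Delta(D'_\sigma)$. No continuity is required.

A *deviation* consists of a type $t$ and, for each place $j$, finitely many *parts* $l$. A part has a rational share $\lambda_l>0$, a point $x_l$ of sort $\sigma(j)$ and an outcome $r_l\in\Delta(D'_{\sigma(j)})$. The shares in each place add up to 1, and

$$\Big(\sum_{l\text{ in }j}\lambda_lx_l\Big)_j\in P_t,\qquad \Big(\sum_{l\text{ in }j}\lambda_lr_l\Big)_j\notin Q_t. \tag{5}$$

The *cost* of the deviation under $\psi$ is

$$\sum_j\kappa_j\sum_{l\text{ in }j}\lambda_l\,K(r_l\|\psi(x_l)).$$

The *exponent* $\mathcal E(\psi)$ is the infimum of the costs of all deviations. The scheme is *admissible* if $\mathcal E(\psi)\ge1$.

The first tuple in (5) is an LP profile which meets the promise, and the second is a rounded profile which misses the target. By (2), the cost is the exponent of this failure per unit of scale. Admissibility is thus the exponential form of (1) for $e^N$ constraints.

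For the objective function put

$$\operatorname{val}(\gamma)=\inf_\xi\ \sup_{\psi\text{ admissible}}\ \sum_x\xi(x)\,c(\psi(x)).$$

Here $\xi$ ranges over the finitely supported rational distributions on points with $\sum_x\xi(x)c(x)\ge\gamma$. If no scheme is admissible, then $\operatorname{val}(\gamma)=-\infty$.

**Theorem 2.6** *(Optimality of Randomized Rounding) Fix a template and a rational $\gamma$ between 0 and the largest value of an input letter.*

*(a) Suppose that an admissible scheme exists. For every $\epsilon>0$ there are a constant $N_0$ and a deterministic polynomial-time algorithm with the following property. Given an instance with $N\ge N_0$ and $m\le e^N$ whose LP relaxation has a solution of value at least $\gamma$, it finds an $\epsilon$-rounding of value at least $\operatorname{val}(\gamma)-\epsilon$.*

*(b) For every rational $\gamma'>\operatorname{val}(\gamma)$ there are an $\epsilon>0$ and a polynomial-time reduction from 3SAT to instances with $m\le e^N$. Satisfiable formulas give instances with a solution of value at least $\gamma$. Unsatisfiable formulas give instances with no $\epsilon$-rounding of value at least $\gamma'$. The scale can be taken to be a multiple of any prescribed positive integer.*

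If no scheme is admissible, we may take $\gamma=\gamma'=0$ in (b). Unsatisfiable formulas then give instances with no $\epsilon$-rounding at all.

Part (b) also excludes search algorithms. A finite union of rational boxes lies between the $\epsilon/2$-neighborhood and the $\epsilon$-neighborhood of $Q_t$. So the output of an algorithm for $\epsilon/2$-roundings could be checked, and the check would decide 3SAT.

**Theorem 2.7** *(Bounded Occurrences) Fix a template. Consider instances of a fixed scale $N$, with any number of constraints, in which each variable occurs in at most $e^N$ constraints.*

*(a) Suppose that an admissible scheme exists. For every $\epsilon>0$ and all sufficiently large $N$, an $\epsilon$-rounding of every instance with a feasible LP relaxation can be found in deterministic polynomial time.*

*(b) Otherwise there are $\epsilon>0$ and $N_1\in\mathbb N$ such that, for every positive multiple $N$ of $N_1$, it is NP-hard to distinguish instances with a solution from instances with no $\epsilon$-rounding.*

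For the rest of this section, $d$ bounds the sizes of the alphabets, $\bar\kappa\ge1$ is an integer bounding $\sum_j\kappa_j$ for every type, and $\kappa_0$ is the smallest length of a place.

### 2.3 The Rounding Algorithm

We prove part (a) of both theorems. The main point is that an admissible scheme, however irregular, can be replaced by a finite table.

Choose a rational $\eta$ with $0<\eta\le\min(\epsilon,1)/5$, and put $\eta'=\eta/(4\bar\kappa)$. Choose an integer $G\ge d^2/\eta'$. For a distribution $x$ on one of the alphabets, define $\tilde x$ by rounding all coordinates down to multiples of $1/G$ and adding the lost mass to a largest coordinate of $x$. That coordinate is at least $1/d$ and gains at most $d/G$. Hence

$$(1-\eta')\tilde x\le x\quad\text{coordinatewise}. \tag{6}$$

An admissible scheme $\psi$ defines a *table* $\phi$ on the grid points by $\phi(g)=\widetilde{\psi(g)}$. Only finitely many tables arise in this way. Their list depends only on the template and $\epsilon$, and it is built into the algorithm. By (6),

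$$K(r\|\psi(g))\le K(r\|\phi(g))+2\eta',\qquad c(\phi(g))\ge c(\psi(g))-\eta'. \tag{7}$$

Given an LP solution $(x_i)$ and a table $\phi$, draw the letter of each variable $i$ independently from $\phi(\tilde x_i)$. Divide the variables of a constraint into *groups* according to their place and their grid point $\tilde x_i$. The *record* of the constraint lists the number of occurrences of each letter in each group.

Fix a rational $B$ with $e<B\le e^{1+\eta/2}$. Call the constraint *exceptional* if the record that occurs has probability less than $B^{-N}$. There are only $N^{O(1)}$ records, so

$$\mathbb P(\text{a given constraint is exceptional})\le N^{O(1)}B^{-N}. \tag{8}$$

The conditional probabilities of this event under partial assignments are sums of polynomially many products of multinomial probabilities. They can be computed exactly in polynomial time.

**Algorithm ROUND($\epsilon$)**

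INPUT: An instance with a feasible LP relaxation.

OUTPUT: An assignment of output letters.

1. Compute a rational optimal LP solution $(x_i)$.
2. For each table in the list, fix the variables one at a time so that the conditional expectation of
$$\Phi=\text{value}-2\cdot(\text{number of exceptional constraints})$$
never decreases.
3. Among the assignments obtained, output one of largest value.

**Proof of Theorem 2.6 (a).** By (6) we can write $x_i=(1-\eta)\tilde x_i+\eta x_i'$ with a point $x'_i$.

*Claim: A constraint which is not exceptional has its profile within $\eta$ of $Q_t$.*

Let $\phi$ come from the admissible scheme $\psi$. Let place $j$ have $n_j\ge\kappa_jN$ variables. Let group $l$ have size $n_l$, grid point $g_l$ and empirical distribution $r_l$. By (2),

$$\sum_ln_lK(r_l\|\phi(g_l))\le N\ln B.$$

We form parts as in Definition 2.5. Group $l$ in place $j$ gives a part with share $(1-\eta)n_l/n_j$, point $g_l$ and outcome $r_l$. Each variable $i$ in place $j$ gives a further part with share $\eta/n_j$, point $x_i'$ and outcome $\psi(x'_i)$.

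The first tuple in (5) is then the LP profile of the constraint, so it lies in $P_t$. The further parts cost nothing. By (7) the total cost is at most

$$(1-\eta)(\ln B+2\bar\kappa\eta')\le(1-\eta)(1+\eta)<1.$$

Since $\psi$ is admissible, the second tuple in (5) must lie in $Q_t$. It is within $\eta$ of the actual profile, and the claim follows.

For large $N$ and $m\le e^N$, (8) bounds the expected number of exceptional constraints by $\eta$. So $\mathbb E(\Phi)\ge-2\eta>-1$ for every table. One exceptional constraint would force $\Phi\le-1$. Therefore every assignment found in Step 2 is an $\eta$-rounding.

It remains to bound the value. Let $\xi$ put mass $(1-\eta)w_i$ on $\tilde x_i$ and mass $\eta w_i$ on $x'_i$, for all $i$. Then $\sum_x\xi(x)c(x)\ge\gamma$. Hence some admissible $\psi$ has $\sum_x\xi(x)c(\psi(x))\ge\operatorname{val}(\gamma)-\eta$, and so

$$\sum_iw_ic(\psi(\tilde x_i))\ge\operatorname{val}(\gamma)-2\eta.$$

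For the table of this scheme, (7) gives $\mathbb E(\Phi)\ge\operatorname{val}(\gamma)-5\eta$. The corresponding assignment has at least this value. $\square$

**Proof of Theorem 2.7 (a).** Use any table from the list. A constraint shares variables with $O(Ne^N)$ others. By (8) and $B>e$, Theorem 2.2 applies for large fixed $N$ to the events that constraints are exceptional. The claim above completes the proof. $\square$

### 2.4 Balanced Edges with Large Deviations

This subsection provides the building block of the reduction. Let $p\ge1$ be an integer, let $0<\zeta\le1$, and put $q=p\lceil3/\zeta\rceil$. Divide $\mathbb Z_q$ into $p$ intervals of length $q/p$.

**Lemma 2.8** *For all sufficiently large $n$ there is a matrix $A\in\mathbb Z_q^{n\times n}$ with the following property, where $k=n^2$. For all $x,y\in\mathbb Z_q^n$ and $z\in\{0,1\}^{n\times n}$, each interval contains at most $(1+\zeta)k/p$ of the $k$ numbers $x_i+y_j+z_{ij}+A_{ij}$.*

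**Proof.** Choose $A$ uniformly. For fixed $x,y$ the numbers $x_i+y_j+A_{ij}$ are independent and uniform. By the Angluin-Valiant inequality ([23], Theorem 2.2), a given residue occurs more than $(1+\zeta/3)k/q$ times with probability at most $\exp(-\zeta^2k/(27q))$. There are $q^{2n+1}$ choices of $x$, $y$ and the residue. So for large $n$ some $A$ avoids all these events.

A number which lies in a given interval after adding $z_{ij}$ had one of $q/p+1$ residues before. There are at most $(1+\zeta/3)^2k/p\le(1+\zeta)k/p$ such numbers. $\square$

Now take a label cover instance, and let $W=V\times\mathbb Z_q^{L_V}$. For $u\in U$ and any matrix $A\in\mathbb Z_q^{n\times n}$, a *random $A$-edge at $u$* is generated by the following uniform and independent choices.

- For each $j\le n$ choose $Y_j\in\mathbb Z_q^{L_U}$.
- For each $i\le n$ choose a neighbor $v_i$ of $u$ and $X_i\in\mathbb Z_q^{L_V}$.
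- For each pair $(i,j)$ choose $Z_{ij}\in\{0,1\}^{L_V}$.

The edge has $k$ positions, and position $(i,j)$ holds

$$e_{ij}=\big(v_i,\ X_i+Y_j\circ\pi_{uv_i}+Z_{ij}+A_{ij}\mathbf 1\big)\in W. \tag{9}$$

Here $\mathbf 1$ is the all-ones vector. For functions $f_{ij}:W\to[0,1]$ put $F_u(A)=\mathbb E\prod_{i,j}f_{ij}(e_{ij})$. For a single function $f$, let $\mathbb E_uf$ be its average over the pairs $(v,X)$ with $v$ adjacent to $u$.

**Lemma 2.9** *(a) If all $f_{ij}$ equal $f$, then $F_u(0)\ge(\mathbb E_uf)^k$ for every $u$.*

*(b) Suppose that no labeling satisfies more than a fraction $\delta$ of the label cover edges. Then for all $f_{ij}$ and all $A$,*
$$\frac1{|U|}\sum_u|F_u(A)-F_u(0)|\le kq\sqrt\delta.$$

**Proof.** (a) Given the $Y_j$, the $n$ rows of a 0-edge are independent and identically distributed. Jensen's inequality gives $F_u(0)\ge(\mathbb E\prod_jf(e_{1j}))^n$. Given $v_1$ and $X_1$, the entries of the first row are independent and identically distributed. A second application gives $\mathbb E\prod_jf(e_{1j})\ge(\mathbb E_uf)^n$.

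(b) We change one entry of the matrix at a time. It suffices to prove

$$\Lambda:=\frac1{|U|}\sum_u|F_u(A)-F_u(A')|\le q\sqrt\delta$$

when $A$ and $A'$ differ in a single entry, say $(1,1)$. Define

$$\varphi_v(X)=f_{11}(v,X+A_{11}\mathbf 1)-f_{11}(v,X+A'_{11}\mathbf 1).$$

For given $Y_2,\dots,Y_n$, let $G_{uv}(X)$ be the conditional expectation of $\prod_{j\ge2}f_{1j}(e_{1j})$ given $v_1=v$ and $X_1=X$. Let $H_u(Y)$ be the conditional expectation of the product over the rows $i\ge2$ given $Y_1=Y$, multiplied by the sign of $F_u(A)-F_u(A')$. All three functions take values in $[-1,1]$. By averaging, we can fix $Y_2,\dots,Y_n$ so that

$$\Lambda\le\mathbb E\big[\varphi_v(X+Y\circ\pi_{uv}+Z)\,G_{uv}(X)\,H_u(Y)\big].$$

Here $uv$ is a uniform label cover edge, and $X,Y,Z$ are distributed like $X_1,Y_1,Z_{11}$.

Let $\omega=\exp(2\pi\sqrt{-1}/q)$ and expand in the characters $\omega^{\alpha\cdot X}$. For $\alpha\in\mathbb Z_q^{L_V}$, let $\pi_{uv}\alpha\in\mathbb Z_q^{L_U}$ be obtained by summing $\alpha$ over the fibers of $\pi_{uv}$. The last expectation equals

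$$\mathbb E_{uv}\sum_\alpha\hat\varphi_v(\alpha)\;\mathbb E(\omega^{\alpha\cdot Z})\;\overline{\hat G_{uv}(\alpha)}\;\overline{\hat H_u(\pi_{uv}\alpha)}.$$

By the definition of $\varphi_v$, the coefficient $\hat\varphi_v(\alpha)$ vanishes if the coordinates of $\alpha$ add up to 0. For all other $\alpha$, both $\alpha$ and $\pi_{uv}\alpha$ are nonzero. If $\alpha$ has $|\alpha|\ge1$ nonzero coordinates, then

$$|\mathbb E(\omega^{\alpha\cdot Z})|^2\le(1-4/q^2)^{|\alpha|}\le q^2/|\alpha|.$$

The Cauchy-Schwarz inequality and Parseval's identity for $G_{uv}$ now give

$$\Lambda^2\le q^2\,\mathbb E_{uv}\sum_{\alpha\ne0}\frac{|\hat\varphi_v(\alpha)|^2\,|\hat H_u(\pi_{uv}\alpha)|^2}{|\alpha|}. \tag{10}$$

Consider the following random labeling. Vertex $v$ selects $\alpha\ne0$ with probability $|\hat\varphi_v(\alpha)|^2$ and takes a uniform label from its support. Vertex $u$ selects $\alpha'\ne0$ with probability $|\hat H_u(\alpha')|^2$ and takes any label from its support. With the remaining probability the labels are arbitrary.

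If $\alpha'=\pi_{uv}\alpha$, then every label in the support of $\alpha'$ has a preimage in the support of $\alpha$. In this case the edge is satisfied with probability at least $1/|\alpha|$. So the expectation in (10) is at most the expected fraction of satisfied edges, which is at most $\delta$. $\square$

Lemma 2.9 gives lower bounds on moment generating functions. The next lemma converts such bounds into lower bounds on probabilities, by the change of measure used in Cramér's theorem.

**Lemma 2.10** *Let $I_0\ge1$ and $\Theta=(I_0+1)/\zeta$. Let $k\ge1/\zeta$, and let $h$ be sufficiently large in terms of $d,I_0,\zeta$. Let $|D'|\le d$ and $g\in\Delta(D')$. Suppose that a distribution $\mu$ on $(D')^k$ satisfies*

$$\mathbb E_{a\sim\mu}\prod_{i=1}^ke^{\theta(a_i)}\ge\frac12\Big(\sum_{a\in D'}g(a)e^{\theta(a)}\Big)^k\qquad\text{for all }\theta\in[-\Theta,0]^{D'}. \tag{11}$$

*Let $r\in\Delta(D')$ with $I:=K(r\|g)\le I_0$. Then, with probability at least $e^{-hk(I+3\zeta)}$, the $hk$ letters of $h$ independent samples from $\mu$ have an empirical distribution within $2\zeta$ of $r$.*

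**Proof.** For a distribution $\nu$ on the support of $\mu$, let $\bar\nu$ be the expected empirical distribution of a sample from $\nu$. The function $K(\nu\|\mu)+k\,\theta\cdot(r-\bar\nu)$ is continuous, convex in $\nu$ and affine in $\theta\in[-\Theta,0]^{D'}$. The minimax theorem, (3) and (11) give

$$\min_\nu\max_\theta\big(K(\nu\|\mu)+k\,\theta\cdot(r-\bar\nu)\big)=\max_\theta\Big(k\,\theta\cdot r-\ln\mathbb E_\mu\prod_ie^{\theta(a_i)}\Big)\le kI+\ln2.$$

The maximum of $\theta\cdot(r-\bar\nu)$ is $\Theta\sum_a(\bar\nu(a)-r(a))_+$, which is at least $\Theta\|\bar\nu-r\|_\infty$. Since $\ln2\le k\zeta$, a minimizer $\nu$ satisfies

$$K(\nu\|\mu)\le k(I+\zeta),\qquad\|\bar\nu-r\|_\infty\le\zeta.$$

Let $E$ be the event that the empirical distribution of the $hk$ letters is within $\zeta$ of $\bar\nu$. By Chebyshev's inequality,

$$\nu^h(E)\ge1-\frac{d}{h\zeta^2}\ge1-\frac{\zeta}{I_0+3}$$

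for large $h$. Applying (4) to the product measures, we get

$$\ln\frac1{\mu^h(E)}\le\frac{hk(I+\zeta)+\ln2}{\nu^h(E)}\le\frac{hk(I+2\zeta)}{1-\zeta/(I_0+3)}\le hk(I+3\zeta).\qquad\square$$

### 2.5 The Reduction

We first outline the proof of the hardness statements. For each of finitely many points $x$ we create a class of variables. In the intended solution the letters of this class have distribution $x$, and they have nearly this distribution on every edge.

An arbitrary output assignment has some letter distribution on each class, and so it defines a rounding scheme. If its value is too high, that scheme is not admissible and has a deviation of cost less than 1. By Section 2.4, a constraint assembled from random edges realizes this deviation with probability much larger than $e^{-N}$. Fewer than $e^N$ constraints then suffice to catch it.

**Proof of Theorems 2.6 (b) and 2.7 (b).** For Theorem 2.7 take $\gamma=\gamma'=0$.

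Choose $\gamma''$ with $\operatorname{val}(\gamma)<\gamma''<\gamma'$ and $\gamma'-\gamma''\le1$. By the definition of $\operatorname{val}(\gamma)$ there is a $\xi$ with $\sum_x\xi(x)c(x)\ge\gamma$ such that

$$\Psi=\Big\{\psi:\ \sum_x\xi(x)c(\psi(x))\ge\gamma''\Big\}$$

contains no admissible scheme.

The set $\Psi$ is compact in the product topology. For a deviation and a number $\tau>0$, the schemes under which the deviation costs less than $1-\tau$ form an open set. These sets cover $\Psi$. Hence there are a finite list $\mathcal D$ of deviations and a rational $0<\tau<1$ such that

$$\text{under every }\psi\in\Psi,\text{ some deviation in }\mathcal D\text{ costs less than }1-\tau. \tag{12}$$

The targets are closed. So we can choose $\epsilon>0$ such that, for each deviation in $\mathcal D$, the second tuple in (5) has distance at least $2\epsilon$ from $Q_t$.

Let $\mathcal X$ be the finite set of points occurring in $\mathcal D$ or in the support of $\xi$, and let $p$ be a common denominator of their coordinates. Let $I_0\ge1$ bound the numbers $1/(\kappa_j\lambda_l)$ for all parts $l$ in places $j$ of deviations in $\mathcal D$.

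We now choose further constants, in this order.

1. A rational $\zeta>0$ with $\zeta\le\tau/(8\bar\kappa)$ and $(4+\bar\kappa/\kappa_0)\zeta<\epsilon$.
2. Numbers $q$ and $k\ge1/\zeta$ and a matrix $A$ as in Lemma 2.8.
3. Numbers $\Theta$ and $h$ as in Lemma 2.10, with $e^{hk\zeta}\ge8/\zeta$. Put $T=\lceil e^{hk(I_0+4)}\rceil$.
4. A number $\delta>0$ with $2e^{k\Theta}\,|\mathcal X|\,d^k\,kq\sqrt\delta<\gamma'-\gamma''$.

Apply Theorem 2.1 with this $\delta$. Let $N$ be a large integer such that all $\kappa_jN$ are integers and all vectors $\kappa_jN\sum_{l\text{ in }j}\lambda_lx_l$ from $\mathcal D$ are integral. Put $M=(2\bar\kappa NT)^2$.

The *class* of $x\in\mathcal X$ is the set of variables $\{x\}\times W\times\mathbb Z_M$. They have the sort of $x$ and share the weight $\xi(x)$ equally. We call the last coordinate the *copy index*.

A *block* at $u$ consists of $h$ $A$-edges at $u$ and a copy index for each of their $hk$ positions. A block specifies $hk$ variables in any given class. Let $R$ be the number of outcomes of the random choices for one edge, which is a constant independent of $u$. We index the blocks at $u$ by the abelian group $\Omega=\mathbb Z_R^h\times\mathbb Z_M^{hk}$.

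**Algorithm REDUCE**

INPUT: The label cover instance.

OUTPUT: A list of constraints.

For every $u\in U$ and every deviation in $\mathcal D$, of type $t$ say, do the following.

1. Give each part $l$ in place $j$ exactly $g_l=\lfloor(1-\zeta)\lambda_l\kappa_jN/(hk)\rfloor$ *seats*. Give each seat $T$ numbered *candidates*. Name all candidates by distinct nonempty subsets of a set $J$ of size $\lceil\log_2(\bar\kappa NT+1)\rceil$.

2. A *seed* is a map $J\to\Omega$. It turns each candidate into a block, by summing over the name of the candidate. Keep the seeds for which all copy indices in all these blocks are distinct.

3. Consider every kept seed and every vector $(T_l)$ of integers with $1\le T_l\le T$ and $\prod_lT_l^{g_l}\le e^{(1-\tau/2)N}$. For every way of selecting one of the first $T_l$ candidates at each seat of each part $l$, output a constraint of type $t$. Its place $j$ contains, for each part $l$ in $j$, the variables of class $x_l$ specified by the blocks selected for $l$. The place is filled up to size $\kappa_jN$ with new variables of sort $\sigma(j)$ and weight 0, used nowhere else.

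By Step 2, no variable occurs twice in a constraint.

*Claim 1: The instance has the required size.*

There are $|\Omega|^{|J|}=e^{O(\ln^2N)}$ seeds and constantly many vectors $(T_l)$. So for large $N$ each $u$ contributes at most $e^{(1-\tau/3)N}$ constraints. The construction takes time $|U|^{O(1)}e^{O(N)}$.

For Theorem 2.6 take $N\ge(3/\tau)\ln|U|$ with $N=O(1+\ln|U|)$. Then $m\le e^N$ and the time is polynomial. For Theorem 2.7 let $N$ be a large constant. A variable belonging to $v\in V$ occurs only in constraints of the boundedly many neighbors of $v$, and thus in at most $e^N$ constraints.

*Claim 2: If a labeling $\ell$ satisfies all edges, then there is a solution of value at least $\gamma$.*

For each $x\in\mathcal X$, distribute the $p$ intervals of $\mathbb Z_q$ among the letters, giving $p\,x(a)$ intervals to the letter $a$. A variable of class $x$ with $W$-coordinate $(v,X)$ receives the letter whose interval contains $X(\ell_v)$. The letters in class $x$ then have distribution exactly $x$. So the value is $\sum_x\xi(x)c(x)\ge\gamma$.

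By (9), the letter at position $(i,j)$ of an edge at $u$ is determined by the number

$$X_i(\ell_{v_i})+Y_j(\ell_u)+Z_{ij}(\ell_{v_i})+A_{ij}.$$

By Lemma 2.8, each letter $a$ therefore occurs at most $(1+\zeta)k\,x(a)$ times on every edge in class $x$. In place $j$ of a constraint, the blocks contain $a$ at most

$$\sum_{l\text{ in }j}g_lh(1+\zeta)k\,x_l(a)\le\kappa_jN\sum_{l\text{ in }j}\lambda_lx_l(a)$$

times. The right-hand sides are integers whose sum over $a$ is $\kappa_jN$. So the new variables can make up the differences exactly. The profile then equals the first tuple in (5), which lies in $P_t$.

*Claim 3: If no labeling satisfies more than a fraction $\delta$ of the edges, then no assignment of value at least $\gamma'$ is an $\epsilon$-rounding.*

Fix an assignment of output letters of value at least $\gamma'$. For $x\in\mathcal X$, let $\psi_u(x)$ be the distribution of its letters on the variables of class $x$ that belong to neighbors of $u$. Extend $\psi_u$ arbitrarily to a rounding scheme.

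By regularity, the value of the assignment is the average over $u$ of the numbers $\sum_x\xi(x)c(\psi_u(x))\in[0,1]$. Hence $\psi_u\in\Psi$ for at least a fraction $\gamma'-\gamma''$ of the vertices $u$.

Let $\mu_{u,x}$ be the distribution of the $k$ letters on a random $A$-edge at $u$ in class $x$, with independent uniform copy indices. Define $\mu^0_{u,x}$ in the same way with the zero matrix. The probability of a given tuple of letters has the form $F_u(A)$ or $F_u(0)$, respectively. Here $f_{ij}(w)$ is the fraction of the copies of $w$ that carry the letter prescribed at position $(i,j)$. Lemma 2.9 (b) gives

$$\frac1{|U|}\sum_u\sum_{x\in\mathcal X}\|\mu_{u,x}-\mu^0_{u,x}\|_1\le|\mathcal X|\,d^k\,kq\sqrt\delta.$$

By Markov's inequality and the choice of $\delta$, there is a vertex $u$ with $\psi_u\in\Psi$ and

$$\|\mu_{u,x}-\mu_{u,x}^0\|_1\le\tfrac12e^{-k\Theta}\qquad\text{for all }x\in\mathcal X. \tag{13}$$

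Fix this $u$. For $\theta$ with entries in $[-\Theta,0]$, let $f(w)$ be the average of $e^{\theta(\text{letter})}$ over the copies of $w$ in class $x$. Lemma 2.9 (a) shows that

$$\mathbb E_{a\sim\mu^0_{u,x}}\prod_ie^{\theta(a_i)}\ge\Big(\sum_a\psi_u(x)(a)\,e^{\theta(a)}\Big)^k\ge e^{-k\Theta}.$$

Together with (13), this proves (11) for $\mu=\mu_{u,x}$ and $g=\psi_u(x)$.

By (12), some deviation in $\mathcal D$ costs less than $1-\tau$ under $\psi_u$. For its parts put

$$I_l=K(r_l\|\psi_u(x_l))\le I_0,\qquad T_l=\lfloor e^{hk(I_l+4\zeta)}\rfloor.$$

This vector $(T_l)$ is considered in Step 3, because

$$\sum_lg_l\ln T_l\le N\sum_j\kappa_j\sum_{l\text{ in }j}\lambda_l(I_l+4\zeta)\le N(1-\tau+4\bar\kappa\zeta)\le N(1-\tau/2).$$

Call a block *good* for part $l$ if its letters in class $x_l$ have an empirical distribution within $2\zeta$ of $r_l$. Choose the seed uniformly at random. The candidates are then uniform and pairwise independent elements of $\Omega$.

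By Lemma 2.10, the expected number of good blocks among the first $T_l$ candidates of a seat of part $l$ is at least $\frac12e^{hk\zeta}\ge4/\zeta$. By Chebyshev's inequality there is no good block among them with probability at most $\zeta/4$. So with probability at least $3/4$, all but a fraction $\zeta$ of the seats have such a block.

The seed is discarded with probability at most $(\bar\kappa NT)^2/M=1/4$. Therefore REDUCE outputs a constraint with good blocks at all but a fraction $\zeta$ of its seats.

In place $j$ of this constraint, the good blocks of part $l$ occupy a fraction at most $\lambda_l$. The seats without a good block contain at most $\zeta\bar\kappa N$ variables in total. The new variables occupy a fraction at most $\zeta+O(1/N)\le2\zeta$ of the place. Hence the good blocks leave uncovered a fraction at most $(2+\bar\kappa/\kappa_0)\zeta$.

It follows that the profile differs from the second tuple in (5) by at most $(4+\bar\kappa/\kappa_0)\zeta<\epsilon$. Its distance from $Q_t$ is thus larger than $\epsilon$. This proves Claim 3 and both theorems. $\square$

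## 3 Integer Programming

Theorem 2.6 reduces hardness proofs to calculations with relative entropy. We repeatedly use the following consequence of its continuity and monotonicity. If $0<g_0<a<1$ and $g\ge g_0$, then

$$\inf_{r>a}K(r\|g)\le K(a\|g_0). \tag{14}$$

### 3.1 Set Balancing

The discrepancy of a $\pm1$ coloring of a set system is the largest absolute value of the sum over one of its sets. For $m$ sets of size $k$, the hyperbolic cosine algorithm [21] achieves discrepancy $\sqrt{2k\ln(2m)}$.

**Theorem 3.1** *For every $0<\epsilon<1$ and every sufficiently large integer $\kappa$ the following holds. For systems of $m$ sets of size $k\ge\kappa\ln m$, it is NP-hard to distinguish those with a coloring of discrepancy 0 from those in which every coloring has discrepancy larger than $(1-\epsilon)\sqrt{2k\ln m}$.*

**Proof.** Put $\theta=(1-\epsilon)\sqrt{2/\kappa}$. Take binary alphabets and one type, with one place of length $\kappa$ and

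$$P=\{\tfrac12\},\qquad Q=\big[\tfrac{1-\theta}2,\tfrac{1+\theta}2\big].$$

For any scheme, one of the two letters has probability at least $\frac12$ under $\psi(\frac12)$. By (14),

$$\mathcal E(\psi)\le\kappa K\big(\tfrac{1+\theta}2\big\|\tfrac12\big)=(1-\epsilon)^2+O(1/\kappa)<1.$$

So no scheme is admissible. Theorem 2.6 (b) gives instances with $k=\kappa N$ whose discrepancy is either 0 or larger than $\theta k=(1-\epsilon)\sqrt{2kN}$. Finally, $N\ge\ln m$. $\square$

### 3.2 Cardinality Clauses

Fix rationals $\frac12<\alpha<1$ and $2\alpha-1<\alpha'<\alpha$. We are given at most $e^N$ clauses of width $\lceil\kappa N\rceil$, each with only positive or only negative literals. Some assignment makes at least a fraction $\alpha$ of every clause true, and we want to reach the fraction $\alpha'$.

The template has two types with one place each. The first has $P=[\alpha,1]$ and $Q=[\alpha',1]$. The second has $P=[0,1-\alpha]$ and $Q=[0,1-\alpha']$. Put

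$$y=\frac{\alpha'-2\alpha+1}{2-2\alpha}\in(0,\tfrac12),\qquad H=(2-2\alpha)\,K(y\|\tfrac12).$$

**Theorem 3.2** *The largest exponent of a rounding scheme for this template is $\kappa H$. If $\kappa H\ge1$, then for every fixed $\epsilon>0$ and large $N$ the fraction $\alpha'-\epsilon$ can be reached in deterministic polynomial time. If $\kappa H<1$, then reaching $\alpha'$ is NP-hard.*

**Proof.** For the upper bound we may assume by symmetry that $\psi(\frac12)\le\frac12$. Use the first type with two parts. One has share $2\alpha-1$, point 1 and outcome $\psi(1)$. The other has share $2-2\alpha$, point $\frac12$ and an outcome below $y$. This is a deviation. By (14), with the letters exchanged, $\mathcal E(\psi)\le\kappa H$.

For the lower bound define $\theta>0$ by $e^{-\theta}=y/(1-y)$. Let $L$ be the affine function with $L(\frac12)=\ln\frac{1+e^{-\theta}}2$ and $L(1)=-\theta$. It is decreasing. The function

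$$\psi_0(x)=\frac{1-e^{L(x)}}{1-e^{-\theta}}$$

is increasing and concave, with $\psi_0(\frac12)=\frac12$ and $\psi_0(1)=1$. Put $\psi(x)=\psi_0(x)$ for $x\ge\frac12$ and $\psi(x)=1-\psi_0(1-x)$ for $x<\frac12$.

Concavity gives $\psi\ge\psi_0$ everywhere. Hence $\ln(1-\psi(x)+\psi(x)e^{-\theta})\le L(x)$, and (3) yields

$$K(r\|\psi(x))\ge-\theta r-L(x).$$

So every deviation of the first type costs at least $\kappa(-\theta\alpha'-L(\alpha))=\kappa H$. The second type is symmetric. The remaining statements follow from Theorem 2.6. $\square$

**Remark** Affine schemes are not optimal in general. An affine $\psi$ has $\psi(\alpha)\le\alpha$ or $1-\psi(1-\alpha)\le\alpha$. So its exponent is at most $\kappa K(\alpha'\|\alpha)$. For $\alpha=\frac34$ and $\alpha'=\frac58$ this is less than $0.039\kappa$, while $\kappa H>0.065\kappa$.

### 3.3 Resource Constrained Scheduling

We consider the problem of [23], Section 3.2.

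- There are $n$ jobs of unit length, with start times in $\{1,\dots,n\}$.
- There are $s$ resources. A bound on the number of processors counts as one of them.
- Job $j$ needs a rational amount $R_i(j)\in[0,1]$ of resource $i$. In each time slot the total need must not exceed the capacity $b_i\in\mathbb N$.

The shortest length of a feasible schedule is $C_{opt}$. For integers $2\le C<C'$ and reals $\rho\ge1$ define

$$H(C,C')=C\,K\Big(\frac1C\Big\|\frac1{C'}\Big)=C\ln\frac{C'}C+(C-1)\ln\frac{C-1}{C'-1},\qquad H(\rho)=\ln\rho-1+\frac1\rho.$$

The function $H(\rho)$ increases from 0 to $\infty$. For $\rho>1$ we have $H(C,\lfloor\rho C\rfloor)\to H(\rho)$ as $C\to\infty$. Let $\rho(\beta)$ be the solution of $\beta H(\rho)=1$.

**Theorem 3.3** *Fix $\beta>0$ and integers $2\le C<C'$. Consider instances with $s$ sufficiently large and all $b_i\ge\beta\ln s$.*

*(a) If $\beta H(C,C')>1$ and $C_{opt}\le C$, then a schedule of length at most $C'$ can be found in deterministic polynomial time.*

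*(b) If $\beta H(C,C')<1$, then it is NP-hard to distinguish $C_{opt}\le C$ from $C_{opt}>C'$. This holds even for 0-1 requirements and all start times equal to 1.*

**Theorem 3.4** *Fix $\beta>0$ and $\rho\ge1$. Consider instances with $s$ sufficiently large and all $b_i\ge\beta\ln s$.*

*(a) If $\rho>\rho(\beta)$, then a schedule of length at most $\lceil\rho C_{opt}\rceil$ can be found in deterministic polynomial time.*

*(b) If $\rho<\rho(\beta)$, then for every constant $a_0$ it is NP-hard to find a schedule of length at most $\rho C_{opt}+a_0$.*

We begin with the negative results.

**Proof of Theorems 3.3 (b) and 3.4 (b).** By increasing $\beta$ slightly we may assume that it is rational. Take the alphabets $\{1,\dots,C\}$ and $\{1,\dots,C'\}$, and one type with one place of length $C\beta$. Let $P$ consist of the uniform distribution $x$. Let $Q$ consist of the distributions with all coordinates at most $1/C$.

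For any scheme, some letter has probability $g\ge1/C'$ under $\psi(x)$. If $g>1/C$, then the outcome $\psi(x)$ gives a deviation of cost 0. Otherwise, raise the probability of this letter to some $r>1/C$ and scale the others proportionally. This deviation costs $C\beta K(r\|g)$. By (14), $\mathcal E(\psi)\le\beta H(C,C')<1$.

Apply Theorem 2.6 (b). Read the variables as jobs and the constraints as resources of capacity $\beta N$. Add unused resources until $s=\lfloor e^N\rfloor$. A solution is a schedule of length at most $C$, and a schedule of length at most $C'$ is a 0-rounding. This proves Theorem 3.3 (b).

For Theorem 3.4 (b), choose $\rho<\rho'<\rho(\beta)$ and put $C'=\lfloor\rho'C\rfloor$. For large $C$ we have $C'\ge\rho C+a_0$ and $\beta H(C,C')<1$. $\square$

The algorithms follow [23, 24], with exact moment generating functions. Suppose that the jobs choose slots independently with rational probabilities, and let $\ell_{iz}$ be the load of resource $i$ in slot $z$. Let $e^\theta>1$ be rational, and put

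$$\Phi=\sum_{i,z}e^{\theta(\ell_{iz}-b)}.$$

An assignment with

$$\Phi\le2\,\mathbb E(\Phi) \tag{15}$$

can be found in deterministic polynomial time. To see this, replace each $e^{\theta R_i(j)}$ by a rational upper bound with relative error at most $1/(2n)$, using [23], Lemma 2.7. This changes each term of $\Phi$ by a factor of at most 2. Up to the common factor $e^{-\theta b}$, the conditional expectations of the modified sum are exactly computable, and the method of conditional probabilities applies.

**Proof of Theorem 3.3 (a).** Scale down the requirements and capacities of the resources so that all capacities equal $b=\min_ib_i$. Compute a fractional schedule $(x_{jz})$ of length $C$ by linear programming. Send job $j$ to slot $z\le C$ with probability $x_{jz}C/C'$, and to each of the slots $C+1,\dots,C'$ with probability $1/C'$. This respects the start times.

The total requirement for a resource is at most $Cb$. So $\mathbb E(\ell_{iz})\le Cb/C'$ in all slots. Let $p_j$ be the probability that job $j$ goes to $z$. Since $R_i(j)\le1$, two applications of Jensen's inequality give

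$$\ln\mathbb E(e^{\theta\ell_{iz}})\le\sum_jR_i(j)\ln\big(1+p_j(e^\theta-1)\big)\le Cb\ln\Big(1+\frac{e^\theta-1}{C'}\Big). \tag{16}$$

With $e^\theta=(C'-1)/(C-1)$ we obtain $2\,\mathbb E(\Phi)\le2sC'e^{-bH(C,C')}$, which is less than 1 for large $s$. So the assignment in (15) overloads no slot. $\square$

**Proof of Theorem 3.4 (a).** Let $C\le C_{opt}$ be the least integer for which a fractional schedule exists. Choose a rational $\rho'$ with $\rho(\beta)<\rho'<\rho$. Round as above, with $C'=\lceil\rho'C\rceil$ and $\theta=\ln\rho'$. By (15) and (16) we find an assignment with

$$\Phi\le2sC'e^{-bH(\rho')}\le2C's^{1-\beta H(\rho')}.$$

Since $C'$ is not bounded in terms of $s$, some slots may be overloaded. We repair them one by one. Put $A_0=\lceil e^{2+4/\beta}\rceil$, and let $s$ be so large that $b\ge\max(2,2/\theta)$.

Consider a slot whose largest load is $\ell>b$. Distribute its jobs uniformly over $k=\lceil A_0\ell^2/b^2\rceil$ new slots at the end of the schedule. With the parameter $\ln(kb/\ell)$ in place of $\theta$, the corresponding sum $\Phi'$ satisfies

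$$\mathbb E(\Phi')\le sk\Big(\frac{e\ell}{kb}\Big)^b\le s\Big(\frac e{\sqrt{A_0}}\Big)^b\le\frac1s.$$

So (15) gives a distribution of these jobs without overload.

We have $k\le(A_0+1)\ell^2/b^2\le(A_0+1)e^{\theta(\ell-b)}$. The total number of new slots is therefore at most $(A_0+1)\Phi\le\delta_sC'$, where $\delta_s=2(A_0+1)s^{1-\beta H(\rho')}\to0$.

If $\delta_sC'<1$, there are no new slots, and the length is at most $C'\le\lceil\rho C\rceil$. Otherwise $C\ge(1/\delta_s-1)/\rho'$. For large $s$ the length is then at most $(1+\delta_s)(\rho'C+1)\le\rho C$. $\square$

**Remark** We have $H(2,3)=\ln(9/8)$. So the gap between the lengths 2 and 3 studied in [23] is NP-hard for $\beta$ below $8.490\ldots$ and polynomially solvable above. The equation $H(2)=\ln2-\frac12$ gives the constant $5.177\ldots$ of the introduction. For large $\beta$ we have $\rho(\beta)=1+(1+o(1))\sqrt{2/\beta}$. Thus, unless P = NP, capacities $(2+o(1))\epsilon^{-2}\ln s$ are necessary and sufficient for length $\lceil(1+\epsilon)C_{opt}\rceil$, where $\epsilon$ is a small constant and the $o(1)$ refers to $\epsilon\to0$.

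## 4 Conclusion

(a) For every fixed template of logarithmic width, up to arbitrarily small relative errors, the union bound describes exactly what can be rounded in polynomial time, unless P = NP. Our reduction needs fixed alphabets. It remains open whether the general statement holds when they grow with the input.

(b) Theorem 2.6 does not decide the case $\epsilon=0$ when an admissible scheme exists. Likewise, Theorems 3.3 and 3.4 leave the cases of equality open. These require information beyond the exponential scale.

(c) The targets may be arbitrary closed sets, but the promises are polytopes. With non-convex promises the model contains ordinary constraint satisfaction problems. It would be interesting to know which relaxation replaces the linear program there.
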